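\documentclass[10pt,a4paper]{scrartcl}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{On the infinite divisibility of powers of Gaussian products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A product of independent random variables may have the same law as a sum of independent random variables.
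We study this phenomenon for the absolute value $Z$ of a product of $N$ independent standard Gaussians.
For $p>0$ we prove that $Z^p$ is infinitely divisible if and only if $p\ge 2/N$.
The critical case is the geometric mean of the $N$ squared Gaussians.
For every $p\ge 2/N$, the law of $Z^p$ is that of an independent sum of $\lceil 1/p\rceil-1$ exponential random variables and one mixture of exponentials.
The result extends to identically distributed gamma factors of shape at most $1/2$.
For each larger shape, the geometric mean has no such decomposition once $N$ is large.
The main step is a bound on the number of positive zeros of an exponential polynomial.

\medskip
\noindent\textbf{Keywords:} Gaussian random variable, product distribution, geometric mean, infinite divisibility, Bondesson class, exponential polynomial

\medskip
\noindent\textbf{AMS subject classifications:} 60E07, 60E10, 33C60, 30C15
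\end{abstract}

\section{Introduction and motivation}

Let $g_1,\dots,g_N$ be independent and identically distributed (iid) standard Gaussian random variables, and set
\[
X\coloneqq\prod_{i=1}^N g_i,\qquad Y\coloneqq X^2,\qquad Z\coloneqq|X| .
\]
The density of $X$ is a Meijer G-function~\cite{ST}.
Stojanac, Suess and Kliesch~\cite{SSK} expanded the distribution functions of $X$, $Y$ and $Z$ in power-log series.
They also expressed the Laplace transforms of $Y$ and $Z$ as Meijer G-functions, and used the $M$-th powers of these transforms to bound sums of $M$ iid copies.
We ask the reverse question: when is such a product itself a sum of $M$ iid terms, for every $M$?
Since $Z$ and $Y$ are two members of the family $Z^p$, we look for all exponents $p>0$ for which $Z^p$ is infinitely divisible.

For $p\ge2$ infinite divisibility is classical~\cite{Bo79,Bo92}.
In this range the density of $Z^p$ is hyperbolically completely monotone (HCM), so its law is a generalized gamma convolution (GGC).
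These classes are recalled in Appendix~\ref{app:A}.
A single factor $|g_i|^p$ is not infinitely divisible for $p<2$.
Hence the closure theorems for GGCs under products~\cite{Bo15} and under powers larger than one~\cite{Sj,WY} cannot be applied to the individual factors.
Nevertheless, Bosch~\cite[Remark~1]{Bosch} showed that the geometric mean of two independent gamma variables has an HCM density if their shapes differ by at most $1/2$.
This covers $N=2$ and $p\ge1$.
In the same remark he suggested that the HCM property should hold for geometric means of any number of gamma factors.
Kristiansen's theorem on gamma mixtures~\cite{Kr} reaches $p\ge\max\{2/N,1/2\}$, as we recall below.
We know of no earlier result giving infinite divisibility of $Z^p$ for any $N$ when $0<p<1/2$.

In this work, we show that the threshold is $p=2/N$ for every $N$.
At and above it we decompose $Z^p$ into finitely many exponential random variables and one exponential mixture.
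The proof applies to iid gamma factors of shape $a\le1/2$, and squared Gaussians have $a=1/2$.
We then show that for $a>1/2$ the decomposition of the geometric mean fails for large $N$.
As a consequence, the HCM property suggested in Ref.~\cite{Bosch} fails for many iid factors, whatever their shape.

\subsection{Simple bounds on the exponent}

Standard arguments settle the question for $N\le4$ and leave the range $2/N\le p<1/2$ open.

\begin{proposition}\label{prop:simple}
The random variable $Z^p$ is not infinitely divisible for $0<p<2/N$.
It is infinitely divisible for $p\ge\max\{2/N,1/2\}$.
\end{proposition}

\begin{proof}
A non-degenerate infinitely divisible random variable on $[0,\infty)$ stochastically dominates a positive multiple of a Poisson variable.
Its tail is therefore at least $\e^{-Cx\log x}$ for large $x$.
On the other hand,
\[
\PP(Z^p>x)\le N\,\PP\bigl(|g_1|>x^{1/(Np)}\bigr)\le 2N\exp\bigl(-x^{2/(Np)}/2\bigr).
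\]
This proves the first claim.

For the second, let $m=\min\{N,4\}$, $q=mp/2\ge1$ and $S=g_1^2+\dots+g_m^2$.
By rotational invariance, $Z^p$ is the product of $S^q$ and an independent random variable.
The density of $S^q$ is proportional to $x^{1/p-1}\exp(-x^{1/q}/2)$, and the exponential factor is completely monotone.
So $Z^p$ is a scale mixture of gamma laws of shape $1/p\le2$.
All such mixtures are infinitely divisible~\cite{Kr}.
\end{proof}

The last statement is false for every shape larger than $2$~\cite{Kr}, so this argument stops at $p=1/2$.

\section{Decomposition into exponential random variables}

From now on, $E_0,E_1,\dots$ are iid standard exponential random variables, and $\xi_1,\dots,\xi_N$ are iid with density $x^{a-1}\e^{-x}/\Gamma(a)$.
We write $\HH$ for the open upper half-plane and $\psi=\Gamma'/\Gamma$.
Our main result is the following.

\begin{theorem}[Critical exponent]\label{thm:main}
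Let $N\in\N$ and $p>0$.
Then $Z^p$ is infinitely divisible if and only if $p\ge2/N$.
In that case, with $d=\lceil1/p\rceil-1$, the law of $Z^p$ is that of
\begin{equation}\label{eq:dec}
\theta_1E_1+\dots+\theta_dE_d+VE_0
\end{equation}
for some constants $\theta_i>0$ and some random variable $V>0$ independent of $E_0,\dots,E_d$.
\end{theorem}

Every law of the form~\eqref{eq:dec} is infinitely divisible (Appendix~\ref{app:A}), and $g_i^2/2$ is a gamma variable of shape $1/2$.
Thus Theorem~\ref{thm:main} follows from Proposition~\ref{prop:simple} and the case $a=1/2$, $r=p/2$ of the next result.

\begin{theorem}[Gamma factors]\label{thm:gamma}
Let $N\in\N$, $0<a\le1/2$ and $r\ge1/N$.
Then $W\coloneqq(\xi_1\cdots\xi_N)^r$ has a law of the form~\eqref{eq:dec} with $d=\lceil a/r\rceil-1$.
\end{theorem}

\begin{corollary}
Let $p\ge2/N$ and $d=\lceil1/p\rceil-1$.
The L\'evy measure of $Z^p$ has a completely monotone density, and $\lambda\mapsto\EE\,\e^{-\lambda Z^p}$ extends to a holomorphic function without zeros on $\C\setminus(-\infty,0]$.
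For every $k\ge0$, the $k$-th derivative of the density of $Z^p$ changes sign exactly $\min\{k,d\}$ times on $(0,\infty)$.
\end{corollary}

\begin{proof}
The first two claims hold because~\eqref{eq:dec} belongs to the Bondesson class, see Appendix~\ref{app:A}.
The last one holds for every convolution of $d$ exponential densities with a completely monotone density~\cite[Theorem~1.13]{KS}.
\end{proof}

\begin{remark}
For fixed $\sigma>0$ and $p=\sigma/\sqrt N$, suitable multiples of $Z^p$ converge to a lognormal law as $N\to\infty$.
So Theorem~\ref{thm:main} contains Thorin's theorem on the infinite divisibility of that law~\cite{Th} as a limiting case.
\end{remark}

To prove Theorem~\ref{thm:gamma}, put $n=1/r$ and $b=a/r$. The number $n$ need not be an integer.
The hypotheses become
\begin{equation}\label{eq:hyp}
0<n\le N,\qquad 0<b\le n/2 .
\end{equation}
We replace $\EE W^s/\Gamma(1+s)$ by a rational function of $z=b+s$.
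Let $J\in\N$ satisfy $Jn\ge1$, let $K\coloneqq\lfloor Jn\rfloor-1$, and define $R$ and $\Phi$ by
\begin{equation}\label{eq:R}
R(z)\coloneqq\frac{\prod_{k=1}^{K}(z-b+k)}{\prod_{j=0}^{J}(z+jn)^N}
=\int_0^\infty\Phi(t)\,\e^{-tz}\,\dd t\qquad(\Re z>0).
\end{equation}
Note that $K+1\ge Jn/2\ge b$, and that $D\coloneqq N(J+1)-K\ge2$.
By partial fractions,
\begin{equation}\label{eq:Phi}
\Phi(t)=\sum_{j=0}^JP_j(t)\,\e^{-jnt}
\qquad\text{and}\qquad
\Phi(t)=\frac{t^{D-1}}{(D-1)!}+O(t^D)\quad(t\to0).
\end{equation}
Here the $P_j$ are real polynomials of degree less than $N$, whose coefficients are polynomials in $b$.
In the variable $\e^t$ this is a finite power-log sum, like the truncated series of Ref.~\cite{SSK}.

\begin{theorem}[Zeros of the exponential polynomial]\label{thm:zeros}
Under~\eqref{eq:hyp}, the function $\Phi$ has at most $\lceil b\rceil-1$ zeros in $(0,\infty)$.
\end{theorem}

We first deduce Theorem~\ref{thm:gamma}.
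The device of multiplying by a polynomial that vanishes at the sign changes is familiar from the theory of bell-shaped functions, where it goes back to Hirschman; see Ref.~\cite{KS}.

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
Let $\nu$ be the image of the signed measure $\Phi(t)\e^{-bt}\dd t/R(b)$ under $t\mapsto\mu=\e^t$.
Then
\[
\int\mu^{-s}\,\nu(\dd\mu)=\frac{R(b+s)}{R(b)}\qquad(\Re s>-b),
\]
with absolute convergence.
Since $d=\lceil b\rceil-1$ satisfies $d<b$ and $d\le K$, the measure $\nu$ has mass one and its moments of orders $1,\dots,d$ vanish.

Let $\mu_1,\dots,\mu_m$ be the points where the density of $\nu$ changes sign.
Theorem~\ref{thm:zeros} gives $m\le d$.
With $Q(\mu)\coloneqq\prod_{i=1}^m(1-\mu/\mu_i)$, the measure $Q\nu$ has constant sign and mass one.
It is thus a probability measure.
For $\lambda>0$, the polynomial $\mu\,(Q(\mu)-Q(-\lambda))/(\mu+\lambda)$ is a linear combination of $\mu,\dots,\mu^m$, so its $\nu$-integral vanishes.
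Therefore
\[
\int\frac{\mu}{\mu+\lambda}\,\nu(\dd\mu)
=\prod_{i=1}^m\frac{\mu_i}{\mu_i+\lambda}\cdot\int\frac{\mu}{\mu+\lambda}\,Q(\mu)\,\nu(\dd\mu).
\]
By uniqueness of Laplace transforms, $x\mapsto\int\mu\e^{-\mu x}\nu(\dd\mu)$ is the density of a random variable $W_J$ of the form~\eqref{eq:dec}, where for the moment we allow $\theta_i=0$.

For purely imaginary $s$ this density gives
\[
\EE W_J^s=\Gamma(1+s)\prod_{k=1}^K\Bigl(1+\frac sk\Bigr)\prod_{j=0}^J\Bigl(1+\frac{rs}{a+j}\Bigr)^{-N}.
\]
By the Gauss product formula for $\Gamma$, as $J\to\infty$,
\[
\EE\bigl(J^{Nr}K^{-1}W_J\bigr)^s\longrightarrow\Bigl(\frac{\Gamma(a+rs)}{\Gamma(a)}\Bigr)^N=\EE W^s .
\]
Hence $J^{Nr}K^{-1}W_J$ converges to $W$ in law.
All summands in~\eqref{eq:dec} are non-negative, so the rescaled coefficients $\theta_i$ are bounded and the rescaled variables $V$ are tight.
Along a subsequence we obtain~\eqref{eq:dec} for $W$, with $\theta_i\ge0$ and $V\ge0$.

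If some $\theta_i$ vanished, or if $\PP(V=0)>0$, we would have $\PP(W\le x)\ge cx^d$ for small $x$ and some $c>0$.
This is impossible, because $\EE W^{-s}<\infty$ for $d<s<b$.
\end{proof}

Theorem~\ref{thm:zeros} follows by varying $b$, once we know that zeros cannot collide.

\begin{lemma}[Simple zeros]\label{lem:simple}
Under~\eqref{eq:hyp}, all zeros of $\Phi$ in $(0,\infty)$ are simple.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:zeros}]
Fix $N$, $n$ and $J$, and let $m(b)$ be the number of positive zeros of $\Phi$.

First let $b<1$.
List the factors of the denominator of $R$ as $z+\alpha_k$ with $\alpha_k=\lfloor(k-1)/N\rfloor n$.
Then $\alpha_k\le k-1<k-b$.
So each quotient $(z-b+k)/(z+\alpha_k)$ is the Laplace transform of a positive measure, as are the remaining factors $1/(z+\alpha_k)$.
It follows that $\Phi\ge0$, and Lemma~\ref{lem:simple} gives $m(b)=0$.
This settles $N=1$, so assume $N\ge2$.

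By~\eqref{eq:Phi}, the function $\chi_b(u)\coloneqq u^{N-1}\Phi(1/u)$, $u>0$, extends smoothly to $(b,u)\in\R^2$.
It has no zeros for large $u$, uniformly in $b\in[0,n/2]$.
If $z^NR(z)=r_0+r_1z+\dots$ near $0$, then
\[
\chi_b(0)=\frac{r_0}{(N-1)!},\qquad\chi_b'(0)=\frac{r_1}{(N-2)!}.
\]
The coefficient $r_0$ can vanish only for integer $b$, and then $r_1\ne0$.
Together with Lemma~\ref{lem:simple}, this shows that all zeros of $\chi_b$ in $[0,\infty)$ are simple for $b\in(0,n/2]$.
By the implicit function theorem, $m$ is locally constant away from the integers.
Near an integer $k$ it takes only the values $m(k)$ and $m(k)+1$.
Induction on $\lceil b\rceil$ gives $m(b)\le\lceil b\rceil-1$.
\end{proof}

The proof of Lemma~\ref{lem:simple} rests on two further lemmas, which are proved in Appendix~\ref{app:B}.

\begin{lemma}[Inequalities for the argument]\label{lem:phase}
Assume~\eqref{eq:hyp}, let $\tau\in\R$, and let $\Theta$ be a continuous argument of $R(z)\e^{\tau z}$ on $\HH$.
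Then, for all $y>0$,
\begin{align}
\Theta(x+n+\ii y)&>\Theta(x+\ii y)&&(x\le0),\label{eq:P1}\\
\Theta(x+\ii y)&>\Theta(\ii y)-\pi/2&&(0\le x\le n).\label{eq:P2}
\end{align}
\end{lemma}

\begin{lemma}[Lowest point of a curve]\label{lem:curve}
Let $n>0$, and let $\Theta\colon\HH\to\R$ be a continuous function satisfying~\eqref{eq:P1} and~\eqref{eq:P2}.
Let $\gamma\colon\R\to\HH$ be injective and real-analytic, with $\gamma'\ne0$ and $\Re\gamma(u)\to\pm\infty$ as $u\to\pm\infty$.
Suppose that $\gamma'(u)\e^{\ii\Theta(\gamma(u))}$ has constant argument.
Then $\Re\gamma\ge0$ at every global minimum of $\Im\gamma$.
\end{lemma}

A double zero of $\Phi$ at $\tau$ yields two successive primitives of $R(z)\e^{\tau z}$ that are real on $(0,\infty)$ and decay towards $-\infty$.
We obtain a contradiction from the imaginary part of the associated Newton map.
This use of the Newton map is borrowed from work on Wiman's conjecture~\cite{Sh}.

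\begin{proof}[Proof of Lemma~\ref{lem:simple}]
Suppose that $\Phi(\tau)=\Phi'(\tau)=0$ for some $\tau>0$.

\medskip\noindent\emph{Step 1: two primitives.}
For $m=0,1,2$, the function $\Phi(t)/(\tau-t)^m$ is entire of exponential type and polynomially bounded on $[0,\infty)$.
Define
\[
F_m(z)\coloneqq\int_0^\infty\frac{\Phi(t)}{(\tau-t)^m}\,\e^{(\tau-t)z}\,\dd t\qquad(\Re z>0).
\]
These functions are real on $(0,\infty)$, and $F_2'=F_1$, $F_1'=F_0=R(z)\e^{\tau z}$.
Hence they extend holomorphically to $\HH\cup\{\Re z>0\}$.
Integrating the Taylor series of $\Phi(t)/(\tau-t)^m$ term by term for large $\Re z$, and continuing analytically, we get
\begin{equation}\label{eq:asym}
F_m(z)=\tau^{-m}z^{-D}\e^{\tau z+h_m(z)}\qquad\text{for large }|z|.
\end{equation}
Here $h_m$ is a convergent power series in $1/z$ with real coefficients and no constant term.

\medskip\noindent\emph{Step 2: inverting $\log F_1$.}
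For large $|z|$ with $-\pi/4<\arg z<5\pi/4$, put
\[
\ell(z)\coloneqq\tau z-D\log z-\log\tau+h_1(z).
\]
Let $\rho$ be large and let $U\coloneqq\{w:\Im w\ge0,\ |w|\ge\rho\}$.
For $w\in U$, the map $z\mapsto z-(\ell(z)-w)/\tau$ is a contraction of the disc $|z-w/\tau|\le|w|/(2\tau)$.
Its fixed point $\varphi(w)=w/\tau+O(\log|w|)$ is holomorphic in $w$, and is real and positive for $w\ge\rho$.
With $z=\varphi(w)$ we have
\[
\Im w=\bigl(\tau+O(|z|^{-2})\bigr)\Im z-D\arg z .
\]
If $\Im z<0$, then either $\arg z>\pi$ or $|\arg z|\le2|\Im z|/|z|$, and in both cases the right-hand side is negative.
So $\Im z\ge0$, and $2\tau\Im z\ge\Im w+D\arg z$.
Since $\arg z\ge\pi/3$ when $\Re w\le0$, we conclude that on $U$
\begin{equation}\label{eq:height}
\Im\varphi(w)\ge\frac{\Im w}{2\tau},
\qquad\text{and}\qquad
\Im\varphi(w)\ge\frac1\tau\quad\text{if }\Re w\le0 .
\end{equation}

Write $\Pi_c\coloneqq\{\Im w>c\}$.
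Let $c_0\in[0,\rho]$ be the infimum of all $c\in(0,\rho]$ such that $\varphi$ continues from $\Pi_\rho$ to a holomorphic map $\Pi_c\to\HH$.
Then $\varphi\colon\Pi_{c_0}\to\HH$ is holomorphic and agrees with the previous definition on $U\cap\Pi_{c_0}$.
Moreover,
\begin{equation}\label{eq:inv}
F_1(\varphi(w))=\e^w,\qquad\varphi'=(F_1/F_0)\circ\varphi .
\end{equation}

\medskip\noindent\emph{Step 3: approaching the positive axis.}
We claim that there are $w_k\in\Pi_{c_0}$ with
\begin{equation}\label{eq:seq}
|\Re w_k|\le\rho,\qquad\Re\varphi(w_k)\ge0,\qquad\Im\varphi(w_k)\to0 .
\end{equation}
If $c_0=0$, take $w_k=\rho+\ii/k$.
Otherwise, for $c>c_0$, let $\gamma_c(u)\coloneqq\varphi(u+\ii c)$ and $\eta(c)\coloneqq\inf_{u\in\R}\Im\gamma_c(u)$.

Suppose that $\eta(c)\ge\eta_0>0$ for values of $c$ arbitrarily close to $c_0$.
The function $F_0$ has no zeros in $\HH$, so by~\eqref{eq:asym} the quotient $F_1/F_0$ is holomorphic and bounded on $\{\Im z\ge\eta_0/2\}$.
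Apply Cauchy's existence theorem to the differential equation in~\eqref{eq:inv} at each point of the line $\Im w=c$.
It continues $\varphi$ to a map $\Pi_{c-\epsilon}\to\HH$, with $\epsilon>0$ depending only on $\eta_0$.
This contradicts the definition of $c_0$.
Hence $\eta(c)\to0$ as $c\searrow c_0$.

By~\eqref{eq:height}, $\Im\gamma_c(u)\ge c_0/(2\tau)$ for $|u|\ge\rho$.
So for $c$ close to $c_0$, the infimum $\eta(c)$ is attained at some $u_c\in[-\rho,\rho]$.
By~\eqref{eq:inv}, the curve $\gamma_c$ is injective and satisfies $\gamma_c'(u)F_0(\gamma_c(u))=\e^{u+\ii c}$.
Also $\gamma_c(u)\sim u/\tau$ as $u\to\pm\infty$.
Lemmas~\ref{lem:phase} and~\ref{lem:curve} now give $\Re\gamma_c(u_c)\ge0$, which proves~\eqref{eq:seq}.

\medskip\noindent\emph{Step 4: the contradiction.}
The function $\e^w\varphi(w)-F_2(\varphi(w))$ has derivative $\e^w\varphi(w)$.
By~\eqref{eq:asym} and~\eqref{eq:inv} it tends to zero as $w$ moves horizontally to $-\infty$.
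Thus, for $z=\varphi(w)$,
\[
z-\frac{F_2(z)}{F_1(z)}=\int_0^\infty\e^{-t}\varphi(w-t)\,\dd t .
\]
The integrand has positive imaginary part.
Using~\eqref{eq:height} for $t\ge2\rho$, we obtain for $z_k\coloneqq\varphi(w_k)$
\begin{equation}\label{eq:newton}
\Im\Bigl(z_k-\frac{F_2(z_k)}{F_1(z_k)}\Bigr)\ge\frac{\e^{-2\rho}}{\tau}.
\end{equation}

We also have $\e^{-\rho}\le|F_1(z_k)|\le\e^\rho$.
By~\eqref{eq:asym} and~\eqref{eq:seq}, the sequence $z_k$ is therefore bounded.
It stays away from $0$, where $F_0$ has a pole and $|F_1|$ tends to infinity.
(The numerator of $R$ vanishes at $0$ only if $b$ is an integer; that zero is simple, and then $N\ge2$.)
So a subsequence converges to some $x>0$ with $F_1(x)\ne0$.
But $x-F_2(x)/F_1(x)$ is real, which contradicts~\eqref{eq:newton}.
\end{proof}

\section{Larger shapes and hyperbolic complete monotonicity}

Let $G_{N,a}\coloneqq(\xi_1\cdots\xi_N)^{1/N}$ be the geometric mean of $N$ iid gamma variables of shape $a$.
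The next result shows that the Gaussian value $a=1/2$ is the largest one for which Theorem~\ref{thm:gamma} can hold.

\begin{theorem}[Critical shape]\label{thm:shape}
If $0<a\le1/2$, then $G_{N,a}$ belongs to the Bondesson class for every $N$.
If $a>1/2$, it belongs to this class for only finitely many $N$.
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{thm:gamma}.
Let $\epsilon\coloneqq a-1/2>0$, and suppose that $G_{N,a}$ is in the Bondesson class for infinitely many $N$.

The theorems of Cram\'er and Varadhan~\cite{DZ}, applied to the mean of the $\log\xi_i$, give for $\mu<0$
\[
\Lambda(\mu)\coloneqq\lim_{N\to\infty}\frac1N\log\EE\,\e^{\mu NG_{N,a}}=\max_{x\in\R}\bigl(\mu\e^x-I(x)\bigr).
\]
Here $I$ is the Legendre transform of $v\mapsto\log(\Gamma(a+v)/\Gamma(a))$, so $I'(\psi(a+v))=v$.
Put $T(v)\coloneqq v\,\e^{-\psi(a+v)}$.
For $v\in(-a,0)$ and $\mu=T(v)$, the unique maximizer is $x=\psi(a+v)$, and $\Lambda'(\mu)=\e^x$.
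Hence
\begin{equation}\label{eq:TL}
T(v)\,\Lambda'(T(v))=v .
\end{equation}
The function $\lambda\mapsto-\Lambda(-\lambda)$ is a pointwise limit of complete Bernstein functions.
So $\Lambda$ extends holomorphically to $\C\setminus[0,\infty)$.
Consequently~\eqref{eq:TL} holds on the connected component $\mathcal O$ of $T^{-1}(\C\setminus[0,\infty))$ that contains $(-a,0)$.
In particular, $T'$ has no zero in $\mathcal O$. We now find such a zero.

On $\HH$ write $T=\e^L$ with $L(v)=\log v-\psi(a+v)$.
By~\eqref{eq:psi1} and~\eqref{eq:psi2}, we have $0<\Im L(\ii y)<\pi/2$ for all $y>0$.
Near $0$ we have $T(v)\sim\e^{-\psi(a)}v$.
So a small quarter circle joins $(-a,0)$ to the positive imaginary axis within $\mathcal O$, and this half-axis lies in $\mathcal O$.

Let $q=\e^{2\pi\ii(a+v)}$.
For $\Re v\le0$, $\Im v\ge1$ and $|v|\to\infty$, the reflection formula and Stirling's expansion give
\[
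L(v)=-\frac\epsilon v-\frac{2\pi\ii q}{1-q}+O(|v|^{-2}),\qquad
L'(v)=\frac{\epsilon}{v^2}+\frac{4\pi^2q}{(1-q)^2}+O(|v|^{-3}).
\]
As the integer $k$ tends to infinity, it follows that
\[
k^2L'\Bigl(-k+\frac{\ii}{\pi}\log k+\omega\Bigr)\longrightarrow\epsilon+4\pi^2\e^{2\pi\ii(a+\omega)},
\]
locally uniformly in $\omega\in\C$.
The limit has zeros.
By Hurwitz's theorem, $L'$ has zeros $v_k=-k+\frac\ii\pi\log k+O(1)$.
On the horizontal segment from $v_k$ to the imaginary axis we have $q=O(k^{-2})=O(|v|^{-2})$.
Therefore, on this segment and for large $k$,
\[
\Im L(v)=\frac{\epsilon\Im v_k+O(1)}{|v|^2}\in(0,\pi).
\]
Thus $v_k\in\mathcal O$ and $T'(v_k)=0$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:hcm}
There is an $N_0$ such that the density of $G_{N,a}$ is not HCM for any $N\ge N_0$ and any $a>0$.
\end{corollary}

\begin{proof}
The density of $G_{N,a}$ is proportional to $x^{N(a-1)}$ times the density of $G_{N,1}$.
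If it is HCM, then so is the latter, and $G_{N,1}$ belongs to the Bondesson class.
Theorem~\ref{thm:shape} excludes this for large $N$.
\end{proof}

For unequal shapes the HCM property is easily seen to fail already for two factors.
Shapes differing by $3/2$ give a power of $x$ times $(1+2x)\e^{-2x}$, which is not HCM.
For equal shapes the property does hold when $N=2$~\cite{Bosch}, so the failure in Corollary~\ref{cor:hcm} is caused by the number of factors.

\section{Conclusion and outlook}

We have determined all positive powers of $Z=|g_1\cdots g_N|$ that are infinitely divisible.
The elementary tail condition $p\ge2/N$ is the only obstruction, and under it $Z^p$ has the decomposition~\eqref{eq:dec}.
Among geometric means of iid gamma variables, this decomposition holds for all $N$ exactly when the shape is at most $1/2$.

Several questions remain.
Our proof obtains $\theta_1,\dots,\theta_d$ and $V$ as limits and gives no closed form for them.
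We have not shown that $Z^{2/N}$ is a GGC, or even self-decomposable.
Finally, for $a>1/2$, Theorem~\ref{thm:shape} rules out the Bondesson class but does not decide infinite divisibility.
The case $a=1$ corresponds to products of complex Gaussians.

\appendix
\section*{Appendices}
\renewcommand{\thesubsection}{\Alph{subsection}}
\setcounter{subsection}{0}

Appendix~\ref{app:A} collects the standard facts used above.
Appendix~\ref{app:B} contains the proofs of Lemmas~\ref{lem:phase} and~\ref{lem:curve}.

\subsection{Classes of distributions and the digamma function}\label{app:A}

The following facts can be found in Refs.~\cite{Bo92,SSV}.

\begin{itemize}
\item A function $f\colon(0,\infty)\to[0,\infty)$ is a \emph{complete Bernstein function} if it extends holomorphically to $\C\setminus(-\infty,0]$ with $\Im f\ge0$ on $\HH$.
These functions form a convex cone that is closed under pointwise limits.

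\item A random variable $W\ge0$ is in the \emph{Bondesson class} if $\lambda\mapsto-\log\EE\,\e^{-\lambda W}$ is a complete Bernstein function.
Equivalently, $W$ is infinitely divisible and its L\'evy measure has a completely monotone density.
For $V>0$ and $\lambda\in\HH$, the number $\EE(1+\lambda V)^{-1}$ lies in the lower half-plane.
So this class contains $VE_0$, which gives the Goldie--Steutel theorem, and it contains every sum~\eqref{eq:dec}.

\item A \emph{GGC} is a weak limit of sums of independent gamma variables with arbitrary scales.
A function $f$ is \emph{HCM} if, for every $u>0$, the product $f(uv)f(u/v)$ is completely monotone in $v+1/v$.
This property is preserved under multiplication by powers of the variable.
Laws with an HCM density are GGCs, and GGCs are in the Bondesson class.
\end{itemize}

We also need three properties of $\psi$.
The first two are
\begin{align}
\Im\psi(s)&=\sum_{j\ge0}\frac{\Im s}{|s+j|^2}&&(s\in\HH),\label{eq:psi1}\\
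\Im\psi(s+1/2)&\le\arg s\le\Im\psi(s)&&(s\in\HH,\ \Re s\ge0).\label{eq:psi2}
\end{align}
The right inequality in~\eqref{eq:psi2} compares the sum~\eqref{eq:psi1} with an integral.
The left one follows by taking imaginary parts in
\[
\psi(s+1/2)=\log s+2\int_0^\infty\frac{t\,\dd t}{(t^2+s^2)(\e^{2\pi t}+1)}\qquad(\Re s>0),
\]
which is Binet's formula combined with the duplication formula.

For $s\in\HH$ let $A(s)\coloneqq\arg(1-\e^{2\pi\ii s})\in(-\pi/2,\pi/2)$.
This function is harmonic and $1$-periodic, and has the sign of $-\sin(2\pi\Re s)$.
Its boundary values are $\pi(x-\lfloor x\rfloor-1/2)$ for $x\in\R\setminus\mathbb Z$.
The third property is the reflection formula in the form
\begin{equation}\label{eq:psi3}
\Im\psi(s)+\Im\psi(1-\bar s)=\pi-\frac{\partial A}{\partial x}(s),\qquad s=x+\ii y\in\HH .
\end{equation}

\subsection{Proofs of lemmas}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
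Both inequalities compare points at the same height, so we may take $\tau=0$.
We count the zeros $b-k$ and the poles $-jn$ of $R$ with multiplicity and before any cancellation.

\medskip\noindent\emph{Proof of~\eqref{eq:P1}.}
Let $z=x+\ii y$ and $P(t)=y/((x-t)^2+y^2)$.
For real $t_0$ we have $\arg(z-t_0)=\int_{-\infty}^{t_0}P(t)\,\dd t$.
Hence
\[
\Theta(z+n)-\Theta(z)=\int_\R P(t)\sigma(t)\,\dd t ,
\]
where $\sigma(t)$ is the number of poles minus the number of zeros in $(t,t+n]$.

We have $\sigma(t)=0$ for $t<-(J+1)n$ and for $t\ge b$.
For $-(J+1)n\le t<0$, the interval contains one pole of order $N$ and at most $\lceil n\rceil\le N$ zeros, so $\sigma(t)\ge0$.
For $0<t<b$, fewer than $b-t$ zeros exceed $t$, and fewer than $b+t$ zeros exceed $-t$.
Thus $\sigma(t)+\sigma(-t)>N-2b\ge0$ for these $t$.
If $x\le0$, then $P(-t)\ge P(t)$ for $t>0$, and so
\[
\int_\R P(t)\sigma(t)\,\dd t\ge\int_0^\infty P(t)\bigl(\sigma(t)+\sigma(-t)\bigr)\dd t>0 .
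\]

\medskip\noindent\emph{Proof of~\eqref{eq:P2}.}
Fix $0\le x\le n$ and $y>0$, and let
\[
\beta(t)\coloneqq\int_0^x\frac{y\,\dd u}{(u-t)^2+y^2}.
\]
This function is non-negative, increases up to $t=x/2$, and then decreases.
We have
\[
\Theta(x+\ii y)-\Theta(\ii y)=N\sum_{j=0}^J\beta(-jn)-\sum_{k=1}^K\beta(b-k).
\]
Since $-Jn\le b-K-1\le0$, monotonicity gives
\[
\sum_{k>K}\beta(b-k)\ge\int_{-\infty}^{-Jn}\beta(t)\,\dd t\ge n\sum_{j>J}\beta(-jn).
\]
As $N\ge n$, it therefore suffices to show that
\[
S\coloneqq n\sum_{j\ge0}\beta(-jn)-\sum_{k\ge1}\beta(b-k)>-\frac\pi2 .
\]
In the integrals below we write $\zeta=u+\ii y$.

\smallskip\noindent\emph{Case $b\le x\le n$.}
The difference $\beta(b-k)-\int_{b-k}^{b-k+1}\beta$ is at most the total decrease of $\beta$ on the interval of integration.
Summing over $k$, and using $b\le x$ and $b\le n/2$, we get
\[
\sum_{k\ge1}\beta(b-k)-\int_{-\infty}^{n/2}\beta(t)\,\dd t\le\beta(x/2)-\beta(x)
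=2\arctan\frac{x}{2y}-\arctan\frac xy<\frac\pi2 .
\]
By~\eqref{eq:psi1},
\[
n\sum_{j\ge0}\beta(-jn)-\int_{-\infty}^{n/2}\beta(t)\,\dd t=\int_0^xf(u)\,\dd u,
\qquad f(u)\coloneqq\Im\psi(\zeta/n)-\arg(\zeta-n/2).
\]
It remains to see that this integral is non-negative.
By~\eqref{eq:psi2} we have $f\le0$ on $[n/2,n]$, and~\eqref{eq:psi3} gives
\[
f(u)+f(n-u)=-n\,\frac{\partial}{\partial u}A(\zeta/n).
\]
Note that $A$ vanishes on the lines $\Re s=0$ and $\Re s=1/2$.
For $x\le n/2$ we obtain $\int_0^xf\ge-nA((x+\ii y)/n)\ge0$.
We also obtain $\int_0^nf=0$, so that $\int_0^xf=-\int_x^nf\ge0$ for $x\ge n/2$.

\smallskip\noindent\emph{Case $0\le x\le b$.}
Put $H(z)\coloneqq A(z-b)-nA(z/n)$.
By~\eqref{eq:psi1} and~\eqref{eq:psi3},
\begin{align*}
S&=\int_0^x\bigl(\Im\psi(\zeta/n)-\Im\psi(\zeta-b+1)\bigr)\dd u\\
&=H(x+\ii y)-H(\ii y)+\int_0^x\bigl(\Im\psi(b-\bar\zeta)-\Im\psi(1-\bar\zeta/n)\bigr)\dd u .
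\end{align*}
Since $u\le b\le n/2$, the inequalities~\eqref{eq:psi2} give
\[
\Im\psi(1-\bar\zeta/n)\le\arg(n/2-\bar\zeta)\le\arg(b-\bar\zeta)\le\Im\psi(b-\bar\zeta).
\]
Thus $S\ge H(x+\ii y)-H(\ii y)$.

The function $H$ is bounded and harmonic in the half-strip $0<\Re z<b$, $\Im z>0$.
On the right side it equals $-nA(z/n)\ge0$.
At all but finitely many points $u$ of the bottom side, its boundary value is
\[
\pi\bigl(\lceil b-u\rceil-\tfrac12+\tfrac n2-b\bigr)>0 .
\]
On the left side it equals $A(z-b)$, which lies in $(-\pi/2,\pi/2)$ and has the sign of $\sin(2\pi b)$.
We apply the minimum principle for bounded harmonic functions, which allows finitely many exceptional boundary points.
If $\sin(2\pi b)\ge0$, it gives $H\ge0$, so $S\ge-H(\ii y)>-\pi/2$.
Otherwise it gives $H\ge-\pi/2$ while $H(\ii y)<0$, and again $S>-\pi/2$.
\end{proof}

The last proof compares a curve with a horizontal translate of itself, as in the classical horizontal chord theorem.
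It uses the theorem of turning tangents~\cite{Ho}.
This states that, for a piecewise regular simple closed curve, the turning of the tangent along the arcs and the exterior angles at the corners add up to $2\pi$ if the curve is counterclockwise, and to $-2\pi$ if it is clockwise.
Exterior angles lie in $[-\pi,\pi]$, and right turns count negatively.

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
By assumption, $\delta(u)\coloneqq c-\Theta(\gamma(u))$ is a continuous argument of $\gamma'(u)$ for some constant $c$.
Suppose that $\Im\gamma$ has a global minimum at $u=0$, and that $z_0\coloneqq\gamma(0)$ has $\Re z_0<0$.

Let $\mathcal L$ be the horizontal line through $z_0$.
The curve $\gamma$ is simple, runs from left to right, and never goes below $\mathcal L$.
So the half-plane below $\mathcal L$ lies on its right-hand side.
In particular $\gamma'>0$ wherever $\gamma$ touches $\mathcal L$.

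Consider the simple curve that rises vertically from infinity to $z_0$ and then follows $\gamma([0,\infty))$.
Let $\Omega$ be the domain on its right-hand side.
Then $\Omega$ contains the open quadrant below and to the right of $z_0$, and $\Re z$ is bounded below on $\Omega$.
The arc $\gamma((-\infty,0))$ does not meet $\partial\Omega$ and reaches arbitrarily far to the left, so it lies outside $\overline\Omega$.

Let $u_1\coloneqq\sup\{u<0:\Re\gamma(u)=0\}\in[-\infty,0)$, so that $\Re\gamma<0$ on $(u_1,0]$.
We claim that
\begin{equation}\label{eq:claim}
\gamma(u)+n\in\Omega\qquad\text{for all real }u\text{ with }u_1\le u\le0 .
\end{equation}
If not, let $u$ be the largest value for which this fails.
Since $z_0+n\in\overline\Omega$, the point $\gamma(u)+n$ lies on $\partial\Omega$.
It is not below $\mathcal L$, so it equals $\gamma(v)$ for some $v\ge0$.

Form a closed curve from three pieces.
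First follow $\gamma([0,v])$, and then follow $\gamma([u,0])+n$ to $z_0+n$.
Finally return to $z_0$ below $\mathcal L$, along two clockwise semicircles joined by a horizontal segment.
This curve is simple and clockwise.
The last piece turns by $-2\pi$ and joins the others without corners.
At $\gamma(v)$ the second piece leaves into $\Omega$, that is, to the right of $\gamma$.
So the exterior angle $\alpha$ there satisfies $\alpha\le0$.
(If $u=0$ or $v=0$, one piece reduces to a point of $\mathcal L$. Both tangents are then positive real numbers, and $\alpha=0$.)
The theorem of turning tangents gives
\[
\bigl(\delta(v)-\delta(0)\bigr)+\alpha+\bigl(\delta(0)-\delta(u)\bigr)-2\pi=-2\pi .
\]
Hence $\delta(v)\ge\delta(u)$, which means $\Theta(\gamma(u)+n)\le\Theta(\gamma(u))$.
Since $\Re\gamma(u)\le0$, this contradicts~\eqref{eq:P1} and proves~\eqref{eq:claim}.

As $\Re z$ is bounded below on $\Omega$, it follows from~\eqref{eq:claim} that $u_1$ is finite.
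Write $\gamma(u_1)=\ii y$.
Then $\ii y\notin\overline\Omega$ and $n+\ii y\in\Omega$, so the segment between these points meets $\partial\Omega$.
It misses the vertical part of $\partial\Omega$, because $\Re z_0<0$.
So there is a smallest $v>0$ such that $\gamma(v)=x+\ii y$ with $0\le x\le n$.

The arc $\gamma([u_1,v])$, followed by the horizontal segment back to $\ii y$, is a simple closed curve.
It is counterclockwise, because it moves to the right at its lowest point $z_0$.
Its exterior angle at $\gamma(v)$ is at most $\pi$.
Its exterior angle at $\ii y$ is at most $\pi/2$, because the segment arrives moving to the left and $\Re\gamma'(u_1)\le0$.
Therefore
\[
\Theta(\ii y)-\Theta(x+\ii y)=\delta(v)-\delta(u_1)\ge2\pi-\pi-\frac\pi2=\frac\pi2 .
\]
This contradicts~\eqref{eq:P2}.
\end{proof}

\end{document}
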